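# How to Prove the Convexity of Continuous Convolutional Neural Networks by Completing One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

The training objective of a convolutional neural network (CNN) is non-convex in its weights. Gu, Zhang, Fang, Lee and Zhang showed that at infinite width it becomes convex after a change of variables based on feature distributions. In this paper, we give a shorter, self-contained proof of their theorem. In every layer, the regularizer is the mean square of one scalar. We write the square as the supremum of its tangent lines, and the change of variables turns each line into a norm minus an affine term. The proof has no auxiliary lemma, treats all layers at once, and never divides by a density. It therefore also covers densities that vanish, which the problem allows but the original argument does not treat.

## 1 Introduction

Feature distributions offer a useful description of very wide neural networks. A hidden channel is identified with its pre-activations on the training set, and a layer with a probability density over such channels. The main theorem of Gu et al. [1, Theorem 1] states that training a continuous CNN with the $\ell_{1,2}$ regularizer is a convex problem, once each weight is multiplied by the densities at its endpoints.

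After this substitution the network equations are linear, so the work lies in the regularizer. The proof in [1] writes it with quotients and invokes a lemma, left for the reader to verify, that $x^2/y$ is jointly convex for $x\ge0$ and $y>0$. It then treats the first layer, the middle layers and the output layer separately. The last two cases each require a chain of inequalities along a segment.

In this paper, we avoid the quotients. Before the substitution, a channel with density $p$ and outgoing weight norm $a$ costs $a^2p$. The substitution makes $s=pa$ a norm of the new variables. Completing the square gives

$$a^2p=\sup_{t>0}\,(2ts-t^2p),$$

and every expression under the supremum is convex in the new variables. This line replaces the lemma and all three cases. Section 4 states the theorem, and Appendix A contains the complete proof.

**Notations.** We write $[n]=\{1,\dots,n\}$. The entrywise $\ell_1$ norm is $\|\cdot\|_1$, the Euclidean norm is $\|\cdot\|$, and convolution is $*$. All functions are measurable. Integrals of non-negative functions may be infinite, convex functions may take the value $+\infty$, and $0\cdot\infty=0$.

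## 2 Related Work

### 2.1 Convex Formulations of Overparameterized Networks

**Fully connected networks** Fang, Dong and Zhang [2] obtained a convex formulation of two-level networks by reweighting the hidden nodes. Fang, Gu, Zhang and Zhang [3] extended it to deep networks and proposed the regularizer used here. Fang, Lee, Yang and Zhang [4, Theorem 5] gave a version in terms of features on the training set, with $\ell_{1,r}$ regularizers.

**Convolutional networks** The closest work is [1]. The model, the substitution and Theorem 1 below are all due to its authors. Their Appendix A is the only earlier proof of the convolutional statement that we know.

### 2.2 Tools from Convex Analysis

**Perspective functions** The function $x^2/y$ is the perspective of the square. The convexity of perspectives and their representation as suprema of linear functions go back to Rockafellar [5]; see Combettes [6, Propositions 2.3 and 2.7]. Quoting this theory would shorten the proof in [1], but would move its essential step into the citation.

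**Completing the square** The scalar identity we use is classical. Benamou and Brenier [7] convexified optimal transport by replacing velocity with density times velocity, and expressed kinetic energy as a supremum of linear functions. The identity is also the quadratic transform of Shen and Yu [8, Theorem 1]. We borrow this idea and claim no new inequality. Our contribution is the resulting proof of the CNN theorem, which assumes none of the cited results.

## 3 Basics

In this section, we recall the problem of [1] in a notation that is uniform over layers. There are $L$ hidden layers and $N$ training samples $(x_i,y_i)$. As in the proof in [1], the loss $\phi(\cdot,y):\mathbb R^K\to\mathbb R$ is convex.

A channel in layer $\ell\in[L]$ is identified with its pre-activations $v=(v_1,\dots,v_N)$. These range over a fixed space $\mathcal V^{(\ell)}$ with a $\sigma$-finite reference measure $dv$, and have density $p^{(\ell)}$. The map $h^{(\ell)}$ is the activation followed by any pooling, and $h^{(L)}$ is scalar valued. For the input layer, $\mathcal V^{(0)}$ consists of the $C$ input channels with counting measure, $p^{(0)}=1/C$ is fixed, and $h^{(0)}$ is the identity.

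The kernel $w^{(\ell)}(v',v)$ connects $v\in\mathcal V^{(\ell-1)}$ to $v'\in\mathcal V^{(\ell)}$. The vector $u(v)\in\mathbb R^K$ connects $v\in\mathcal V^{(L)}$ to the output, which is

$$f(x_i)=\int h^{(L)}(v_i)\,u(v)\,p^{(L)}(v)\,dv.$$

We define the *outgoing norm* of a channel by

$$a^{(\ell)}(v)=\int\|w^{(\ell+1)}(v',v)\|_1\,p^{(\ell+1)}(v')\,dv'\quad(0\le\ell<L),\qquad a^{(L)}(v)=\|u(v)\|.\tag{1}$$

Given $\lambda_0,\dots,\lambda_L\ge0$, the training problem is

$$\min_{w,p,u}\ \frac1N\sum_{i=1}^N\phi(f(x_i),y_i)+\sum_{\ell=0}^L\lambda_\ell\int a^{(\ell)}(v)^2\,p^{(\ell)}(v)\,dv,\tag{2}$$

subject to the following constraints for $\ell\in[L]$, $i\in[N]$ and $v'\in\mathcal V^{(\ell)}$:

1) $\displaystyle\int h^{(\ell-1)}(v_i)*w^{(\ell)}(v',v)\,p^{(\ell)}(v')\,p^{(\ell-1)}(v)\,dv=v_i'\,p^{(\ell)}(v')$;

2) $p^{(\ell)}\ge0$ and $\displaystyle\int p^{(\ell)}(v)\,dv=1$.

The integrals in $f$ and in 1) are required to converge absolutely. Nothing below changes if 1) is imposed only for almost every $v'$.

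This is problem (4) of [1]. There, the regularization parameters are called $\lambda^{(1)},\dots,\lambda^{(L)},\lambda^{(u)}$, and the integrand $a^2p$ is displayed as $(pa)^2/p$.

## 4 Landscape Characterization

### 4.1 The Convex Reformulation

Constraint 1) contains products of unknowns. The following substitution absorbs them.

**Theorem 1** (Gu et al. [1]). *Let*

$$\tilde w^{(\ell)}(v',v)=w^{(\ell)}(v',v)\,p^{(\ell)}(v')\,p^{(\ell-1)}(v)\quad(\ell\in[L]),\qquad \tilde u(v)=u(v)\,p^{(L)}(v).\tag{3}$$

*Then problem (2) is convex in $\theta=(\tilde w,p,\tilde u)$. That is, the image of its feasible set is convex, and its objective is a convex function $Q(\theta)$ on that image.*

The proof is in Appendix A. Remark 1 there shows that it also applies to the slightly larger program displayed as (7) in [1].

**Discussion:** The original proof is already elementary, so the gain is in the number of steps and in completeness.

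- **No lemma is assumed.** We use only the triangle inequality, the non-negativity of a square, and the stability of convexity under suprema and integrals.

- **There is one case instead of three.** The input, hidden and output weights enter through the same formula.

- **Densities may vanish.** Constraint 2) permits zero densities, whereas the lemma in [1] needs a positive denominator. Our argument has no denominator.

- **The remaining step is necessary.** The lemma in [1] is itself a special case of Theorem 1, so every self-contained proof must account for it. To see this, take $N=C=L=K=1$, the scalar input $1$, and $\mathcal V^{(1)}=\{1,2\}$ with counting measure. Let $w^{(1)}(v',v)=v'$, $\phi=0$ and $(\lambda_0,\lambda_1)=(0,1)$. The feasible points with $p^{(1)}=(q,1-q)$ and $\tilde u=(b,0)$, for $0<q<1$, depend affinely on $(b,q)$ and have objective $b^2/q$. Scaling extends its convexity to all $q>0$.

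### 4.2 The Convexity Gap

If we keep the completed square instead of discarding it, we obtain a quantitative statement. It is not needed for Theorem 1. Here we set an outgoing norm to zero wherever its own density vanishes.

**Proposition 2.** *Let $\theta_1,\theta_2$ be feasible with finite objective. Let $\theta=\gamma_1\theta_1+\gamma_2\theta_2$, where $\gamma_1,\gamma_2>0$ and $\gamma_1+\gamma_2=1$. Denote the outgoing norms of $\theta_j$ and $\theta$ by $a_j^{(\ell)}$ and $a^{(\ell)}$. Then*

$$\sum_{j=1}^2\gamma_jQ(\theta_j)-Q(\theta)\ \ge\ \sum_{\ell:\lambda_\ell>0}\lambda_\ell\sum_{j=1}^2\gamma_j\int\big(a_j^{(\ell)}-a^{(\ell)}\big)^2p_j^{(\ell)}\,dv.$$

*In particular, if $\theta_1,\theta_2$ are minimizers and $\lambda_\ell>0$, then $a_1^{(\ell)}=a_2^{(\ell)}$ almost everywhere on the set where both densities are positive.*

The proof is in Appendix B.

## 5 Conclusions

We proved the convexity theorem for continuous CNNs by expressing the square in the regularizer through its tangent lines before changing variables. This removes the auxiliary lemma, the division into cases and the need for positive densities. The argument concerns the landscape only. We make no claim about the separate convergence analysis sketched in Appendix B of [1].

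## References

[1] Y. Gu, W. Zhang, C. Fang, J. D. Lee and T. Zhang. How to characterize the landscape of overparameterized convolutional neural networks. *Advances in Neural Information Processing Systems* 33, 2020.

[2] C. Fang, H. Dong and T. Zhang. Over parameterized two-level neural networks can learn near optimal feature representations. arXiv:1910.11508, 2019.

[3] C. Fang, Y. Gu, W. Zhang and T. Zhang. Convex formulation of overparameterized deep neural networks. arXiv:1911.07626, 2019.

[4] C. Fang, J. D. Lee, P. Yang and T. Zhang. Modeling from features: a mean-field framework for over-parameterized deep neural networks. arXiv:2007.01452, 2020.

[5] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[6] P. L. Combettes. Perspective functions: properties, constructions, and examples. arXiv:1610.01552, 2016.

[7] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik* 84:375–393, 2000.

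[8] K. Shen and W. Yu. Fractional programming for communication systems, Part I: power control and beamforming. arXiv:1802.10192, 2018.

## A Proof for Theorem 1

*Proof.* **Constraints.** Under (3), constraint 1) becomes

$$\int h^{(\ell-1)}(v_i)*\tilde w^{(\ell)}(v',v)\,dv=v_i'\,p^{(\ell)}(v'),$$

which is linear in $\theta$. Constraint 2) is convex. A point $\theta$ comes from some $(w,u)$ exactly when $\tilde w$ and $\tilde u$ vanish wherever one of their density factors in (3) does. This support condition is convex too, since a mixture of two densities with positive coefficients vanishes only where both do.

**Objective.** The output $f(x_i)=\int h^{(L)}(v_i)\,\tilde u(v)\,dv$ is linear in $\theta$, so the loss term is convex. For the regularizer, fix $\ell$ and $v$, and write $a=a^{(\ell)}(v)$ and $p=p^{(\ell)}(v)$. By (1) and (3),

$$s:=pa=\begin{cases}\int\|\tilde w^{(\ell+1)}(v',v)\|_1\,dv',&\ell<L,\\ \|\tilde u(v)\|,&\ell=L,\end{cases}\tag{4}$$

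which is convex in $\theta$ by the triangle inequality. Since $2ta-t^2=a^2-(a-t)^2$, we have $a^2=\sup_{t>0}(2ta-t^2)$, and this formula also holds for $a=\infty$. Multiplying by $p\ge0$ gives

$$a^2p=\sup_{t>0}\,(2ts-t^2p).\tag{5}$$

Each expression $2ts-t^2p$ is convex in $\theta$, because $t>0$ and $p$ is affine in $\theta$. Hence their supremum is convex, and it is non-negative. Integrating over $v$ and summing with the coefficients $\lambda_\ell\ge0$ preserves convexity. $\square$

**Remark 1 (the program displayed in [1]).** Program (7) of [1] omits the support condition and uses the integrand $s^2/p$, with $s$ given by the right side of (4). For $p>0$, the supremum in (5) equals $s^2/p$, by taking $a=s/p$. For $p=0$, it is $0$ if $s=0$ and $+\infty$ otherwise, which is the standard extension of this quotient. The convexity of the supremum did not use the support condition, so that program is convex as well.

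**Remark 2 (other penalties).** The square in (2) may be replaced by any convex non-decreasing $r:[0,\infty)\to[0,\infty)$, with $r(\infty)=\lim_{a\to\infty}r(a)$. Such an $r$ is the supremum of its tangent lines, whose slopes are the right derivatives $r'_+(t)\ge0$. Thus (5) becomes

$$r(a)\,p=\sup_{t\ge0}\Big(r'_+(t)\,s+\big(r(t)-t\,r'_+(t)\big)\,p\Big),$$

and the rest of the proof is unchanged.

## B Proof for Proposition 2

*Proof.* Fix $\ell$ with $\lambda_\ell>0$ and omit it from the notation. By Theorem 1, $Q(\theta)$ is finite, so $a,a_1,a_2$ are finite almost everywhere. At such a point, the convexity of (4) gives $\sum_j\gamma_jp_ja_j\ge pa$. Since $\sum_j\gamma_jp_j=p$ and $a\ge0$,

$$\sum_j\gamma_jp_j(a_j-a)^2=\sum_j\gamma_jp_ja_j^2-2a\sum_j\gamma_jp_ja_j+pa^2\ \le\ \sum_j\gamma_jp_ja_j^2-pa^2.$$

Integrate, sum with the coefficients $\lambda_\ell$, and add the convexity inequality for the loss. This proves the bound.

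If both $\theta_j$ are minimizers, the left side of the bound is at most zero, so every integral on its right side vanishes. Hence $a_1=a=a_2$ almost everywhere on $\{p_1>0,\ p_2>0\}$. $\square$
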